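# A Sharp Threshold for Fast Rates of Full-Batch Methods in Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast generalization rates for minimax problems usually come from strong convexity and strong concavity (SC-SC). The general bound of Li & Liu (2022) requires this property only of the population objective, yet all of its applications require it of every sample loss. We determine what happens between these two hypotheses. Let the population objective be $\mu$-SC-SC, and let the sample losses be smooth and $\rho$-weakly-convex-weakly-concave. We show that early-stopped gradient descent ascent (GDA), proximal point (PPM), extragradient (EG) and optimistic GDA (OGDA) attain, with high probability and in any dimension, strong primal-dual risk $\mathcal O(n^{-\vartheta})$, where $\vartheta=\min\{1,2\mu/(\mu+\rho)\}$. We also show that no method based on full-batch gradients, randomized or not, has a larger exponent over all smooth problems. The rate $1/n$ therefore survives exactly when $\rho\le\mu$.

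## 1 Introduction

A stochastic minimax problem is commonly solved by running a gradient method on its empirical objective. Li & Liu (2022) proved that this gives a population duality gap of order $1/n$, up to logarithms and with high probability. Their argument has two layers. A general theorem converts algorithmic stability into generalization, and assumes only that the *population* objective is SC-SC. The algorithms are then shown to be stable, under the assumption that *every sample loss* is SC-SC.

The second assumption is much stronger, since it excludes even one observation with curvature of the wrong sign. One-pass stochastic methods do not need it (Yan et al., 2020). This raises a question about the four full-batch methods treated by Li & Liu:

*How much wrong curvature can the sample losses have before the fast rate is lost, and which rate replaces it?*

Let $\mu$ be the curvature of the population objective and let $\rho$ bound the wrong curvature of the losses. Our contributions are as follows.

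1. We prove that GDA, PPM, EG and OGDA, suitably stopped, have risk $\mathcal O((\log(e/\delta)/n)^{\vartheta})$ with probability $1-\delta$, where $\vartheta=\min\{1,2\mu/(\mu+\rho)\}$. In particular, the fast rate holds for nonconvex-nonconcave losses up to and including $\rho=\mu$.

2. We prove that the exponent $\vartheta$ is optimal among all full-batch first-order methods. For methods that stay in the span of their gradients, the lower bound holds for every sample, for any number of iterations, and in dimension $\mathcal O(n\log n)$.

## 2 Related Work

**Generalization in minimax problems.** Stability bounds were developed by Zhang et al. (2021), Farnia & Ozdaglar (2021), Lei et al. (2021) and Li & Liu (2022). Their $1/n$ rates for specific algorithms use SC-SC sample losses. The bounds of Farnia & Ozdaglar and of Lei et al. for nonconvex-nonconcave losses control generalization gaps and do not identify an optimal risk. Zhu et al. (2024) obtain fast rates from population curvature in the minimization variable, provided that each loss is strongly concave in the other variable and $n$ exceeds a multiple of the dimension. Our upper bound balances contraction against instability, an idea used by Hardt et al. (2016) and Ho et al. (2020). It also uses vector-valued concentration for stable algorithms (Bousquet et al., 2020; Fan & Lei, 2024; Nguyen-Cung & Nguyen, 2026).

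**Lower bounds for full-batch methods.** The closest results concern nonsmooth minimization. Amir et al. (2021) introduced the oracle model used here and proved a lower bound on the number of iterations. Kale et al. (2021) showed that gradient descent can have excess risk $\tilde\Omega(n^{-5/12})$ when only the population risk is convex. Our lower bound concerns the sample size, covers all full-batch methods, holds for smooth losses, and has the exact exponent.

Several devices in our construction are borrowed. These are tridiagonal hard instances (Nesterov, 2004; Ouyang & Xu, 2021), nearly orthogonal codes (Feldman, 2016), storing the sample in the iterate (Schliserman et al., 2024; Livni, 2024), conjugation by exponential weights (Combes & Thomas, 1973), and random embeddings (Woodworth & Srebro, 2016). The new ingredient is a smooth saddle function that amplifies the stored sample at the largest speed that $\rho$ permits.

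## 3 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be compact convex subsets of Euclidean spaces. Put $\mathcal W=\mathcal X\times\mathcal Y$, $w=(x,y)$ and $Jw=(x,-y)$, and let $\Pi$ be the projection onto $\mathcal W$. For a loss $f$ and an i.i.d. sample $S=(z_1,\dots,z_n)$ with $n\ge2$, define
$$F(w)=\mathbb E f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad G=J\nabla F,\qquad G_S=J\nabla F_S .$$
We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The letter $C$ denotes absolute constants that may change between occurrences.

**Assumption 1** (Regularity). For every $z$, the gradient $\nabla f(\cdot;z)$ is $\beta$-Lipschitz and has norm at most $L$ on $\mathcal W$.

**Assumption 2** (Population curvature). $F$ is $\mu$-SC-SC with $\mu>0$. That is, $F-\frac\mu2(\|x\|^2-\|y\|^2)$ is convex-concave.

**Assumption 3** (Weak convexity-concavity). For some $\rho\in[0,\beta]$ and every $z$, the function $f(\cdot;z)+\frac\rho2(\|x\|^2-\|y\|^2)$ is convex-concave.

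Assumption 1 implies Assumption 3 with $\rho=\beta$. Throughout,
$$\bar\rho=\max\{\rho,\mu\},\qquad \vartheta=\frac{2\mu}{\mu+\bar\rho}=\min\Big\{1,\frac{2\mu}{\mu+\rho}\Big\}.$$

**Definition 1** (Risks). The primal risk is $R(x)=\max_yF(x,y)$. The strong primal-dual (PD) risk is $\triangle^s(w)=\max_{y'}F(x,y')-\min_{x'}F(x',y)$.

If $w^*=(x^*,y^*)$ is the saddle point of $F$, then
$$\frac\mu2\|x-x^*\|^2\le R(x)-R(x^*)\le\triangle^s(w).\tag{1}$$
We bound the last quantity from above and the first from below, so our results hold for all three.

**Definition 2** (Full-batch methods).

1. A *span method* starts at the origin and chooses $x_t\in\operatorname{span}\{\nabla_xF_S(w_s):s<t\}$ and $y_t\in\operatorname{span}\{\nabla_yF_S(w_s):s<t\}$. It returns an iterate or a limit of iterates.
2. A *$Q$-query method* is any randomized algorithm that accesses $f$ and $S$ only by evaluating $F_S$ and $\nabla F_S$ at $Q$ adaptively chosen points of $\mathcal W$. It may return any point of $\mathcal W$.

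## 4 Main Results

The upper bound applies to any recursion
$$w_{t+1}=\Pi\big(w_t-\nu(G_S(w_t)+r_t)\big),\qquad\|r_t\|\le 3L/n,\tag{2}$$
where $w_0\in\mathcal W$ is fixed and each $r_t$ is a deterministic function of $S$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Set*
$$p=2+\log\frac1\delta,\qquad \nu=\frac{\mu}{\beta^2n},\qquad T=\Big\lceil\frac{\log(n/p)}{\nu(\mu+\bar\rho)}\Big\rceil,\qquad T_0=\Big\lceil\frac4{\mu\nu}\Big\rceil .$$
*Let $\bar w$ be the average of the iterates $w_{T-T_0},\dots,w_{T-1}$ of (2), or $w_0$ if $T<T_0$. With probability at least $1-\delta$,*
$$\triangle^s(\bar w)\le C\,\frac{\beta^2}{\bar\rho^2}\,\frac{L^2}{\mu}\Big(\frac pn\Big)^{\vartheta}.$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\mu>0$, $\rho\ge0$ and $\eta\in(0,1]$. Call a problem admissible if $\mathcal X$ and $\mathcal Y$ are unit balls and Assumptions 1–3 hold with $L=\beta=C_0(\mu+\rho)/\eta$. For an output $(\hat x,\hat y)$, consider the inequality*
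$$\|\hat x-x^*\|^2\ge e^{-C_0/\eta}\,n^{-\min\{1,(1+\eta)\vartheta\}}.\tag{3}$$

*(a) There is an admissible problem of dimension $\mathcal O(n\log n)$ on which (3) holds for every span method and every sample.*

*(b) For every $Q\ge1$ and $\delta\in(0,1)$ there is $d=\mathcal O(Qn^3\log n/\delta)$ such that, for every $Q$-query method, some admissible problem in $\mathbb R^d\times\mathbb R^d$ makes (3) hold with probability at least $1-\delta$.*

*The constants in the dimension bounds depend only on $\rho/\mu$ and $\eta$.*

Fix $\mu,\rho,\beta$ and consider all problems on unit balls satisfying Assumptions 1–3 with $L=\beta$. Let $\vartheta^*$ be the supremum of the exponents $a$ for which $Q_n$-query methods achieve $\triangle^s=\mathcal O(n^{-a})$ with probability $3/4$, uniformly over these problems. The budget $Q_n$ may be any function of $n$.

**Corollary 1.** *If $\beta\ge C_0(\mu+\rho)$, then*
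$$\vartheta\le\vartheta^*\le\min\Big\{1,\Big(1+C_0\frac{\mu+\rho}{\beta}\Big)\vartheta\Big\}.$$
*Hence $\inf_\beta\vartheta^*=\vartheta$. A dimension-free $\mathcal O(1/n)$ rate is attainable at every smoothness level if and only if $\rho\le\mu$.*

*Proof.* Apply Theorem 1 with $r_t=0$, and Theorem 2(b) with $\eta=C_0(\mu+\rho)/\beta$ and $\delta=1/2$. ∎

**Remark 1** (The exponent). At time $\tau=\nu t$, the initial error has shrunk to $e^{-\mu\tau}$, while the influence of one observation may have grown to $e^{\rho\tau}/n$. The two meet at $n^{-\mu/(\mu+\rho)}$. This is at most the sampling error $n^{-1/2}$ exactly when $\rho\le\mu$. Theorem 2 shows that momentum, regularization, adaptive steps and injected noise cannot improve this balance.

Theorem 1 does not follow from Theorem 1(c) of Li & Liu (2022). That bound contains the empirical duality gap, which gradient methods do not control when $F_S$ is nonconvex-nonconcave.

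**Remark 2** (The hard problem). The population game is a chain of coupled coordinates, and its solution decays like $e^{-\alpha j}$ along the chain. The empirical gradient preserves a tilted copy of this chain. The tilt points in a direction that encodes the sample and grows like $e^{\gamma j}/n$. The available curvature allows $\gamma/\alpha$ to approach $(\mu+\rho)/\mu$. The tilt becomes constant at $j\approx\gamma^{-1}\log n$, and from there on the learner misses a constant fraction of the solution.

**Remark 3** (Smoothness alone). Suppose only Assumptions 1 and 2 hold, as in the general theorem of Li & Liu, and let $\kappa=\beta/\mu\ge C_0$. Theorem 1 with $\rho=\beta$ gives the exponent $2/(1+\kappa)$. Theorem 2 with $\eta=1$ and $\mu+\rho=\beta/C_0$ excludes every exponent above $4C_0/\kappa$. One-pass methods attain $\tilde{\mathcal O}(1/n)$ on the same problems (Yan et al., 2020).

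## 5 Applications

The projected forms of the four methods are $w_{t+1}=\Pi(w_t-\nu v_t)$, with the following directions.

- **GDA:** $v_t=G_S(w_t)$.
- **PPM:** $v_t=G_S(w_{t+1})$. This implicit step is well defined because $\nu\beta<1$.
- **EG:** $v_t=G_S(\Pi(w_t-\nu G_S(w_t)))$.
- **OGDA:** $v_t=2G_S(w_t)-G_S(w_{t-1})$, with $w_{-1}=w_0$.

In each case $v_t-G_S(w_t)$ is a difference of values of $G_S$ at points at most $3\nu L$ apart. Its norm is therefore at most $3\nu\beta L\le3L/n$, and Theorem 1 applies with $T=\mathcal O(n\log n)$.

| Reference | Algorithm | Assumption | Strong PD risk |
|---|---|---|---|
| Li & Liu (2022) | GDA, PPM, EG, OGDA | every loss SC-SC | $\tilde{\mathcal O}(1/n)$ |
| Yan et al. (2020) | one-pass Epoch-GDA | $F$ SC-SC | $\tilde{\mathcal O}(1/n)$ |
| Theorem 1 | GDA, PPM, EG, OGDA | $F$ SC-SC, $\rho\le\mu$ | $\mathcal O(1/n)$ |
| Theorem 1 | GDA, PPM, EG, OGDA | $F$ SC-SC, $\rho>\mu$ | $\mathcal O(n^{-2\mu/(\mu+\rho)})$ |
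| Theorem 2 | any full-batch method | $F$ SC-SC, $\rho>\mu$ | $\Omega(n^{-(1+\eta)2\mu/(\mu+\rho)})$ |

Table 1: Dimension-free rates at fixed confidence. In the last row, $\eta>0$ is arbitrary and the smoothness constant depends on $\eta$ but not on $n$.

## 6 Conclusion

When only the population objective is SC-SC, the optimal exponent of full-batch minimax learning is $\min\{1,2\mu/(\mu+\rho)\}$, and four standard methods attain it. We have not determined the exact exponent for a fixed $\beta$ comparable to $\mu+\rho$. Our lower bound also leaves open what an estimator can achieve when given the entire function $F_S$ rather than query access to it.

## A Proof of Theorem 1

We use one concentration inequality. The earlier version of Fan & Lei (2024) has an extra factor $\log n$ and would give the same exponent.

**Lemma 1** (Nguyen-Cung & Nguyen, 2026, Section 2.1). *Let $X_1,\dots,X_n$ be functions of independent $z_1,\dots,z_n$ with values in a separable Hilbert space. Suppose that $\mathbb E[X_i\mid (z_j)_{j\ne i}]=0$, that $\|\mathbb E[X_i\mid z_i]\|\le M$, and that changing one $z_j$ with $j\neq i$ changes $X_i$ by at most $\gamma$ in norm. Then $\|\sum_iX_i\|_p\le15pn\gamma+2M\sqrt{pn}$ for all $p\ge2$.*

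*Proof of Theorem 1.* Assumption 2 gives, for $w,u\in\mathcal W$,
$$F(x,u_y)-F(u_x,y)\le\langle G(w),w-u\rangle-\frac\mu2\|w-u\|^2.\tag{4}$$
Hence $\triangle^s\le L^2/(2\mu)$, the operator $G$ is $\mu$-strongly monotone, and $\operatorname{diam}\mathcal W\le2L/\mu$. Likewise, Assumption 3 makes $G_S+\bar\rho I$ monotone.

Put $\tau=\log(n/p)/(\mu+\bar\rho)$ and $\zeta=e^{-\mu\tau}=(p/n)^{\vartheta/2}$. If $T<T_0$, then $\zeta\ge e^{-4}$, and the claim follows from $\triangle^s\le L^2/(2\mu)$ and $\bar\rho\le\beta$. So assume $T\ge T_0$. Then $p<n$, $\sqrt{p/n}\le\zeta$ and $\mu\tau\le n$.

*Step 1: stability.* The map $I-\nu G_S$ has Lipschitz constant at most
$$(1+2\nu\bar\rho+\nu^2\beta^2)^{1/2}\le e^{\nu\rho'},\qquad \rho'=\bar\rho+\frac{\mu}{2n}.$$
Let $\epsilon_t$ be the largest change in $w_t$ caused by replacing one observation. Such a replacement changes $G_S$ by at most $2L/n$ and $r_t$ by at most $6L/n$. Thus $\epsilon_{t+1}\le e^{\nu\rho'}\epsilon_t+8\nu L/n$. For $t\le T$ this gives
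$$\epsilon_t\le\frac{8L}{n\bar\rho}e^{\nu\rho'T}\le\frac{CL}{n\bar\rho}e^{\bar\rho\tau}=\frac{CL\zeta}{p\bar\rho}.$$

*Step 2: gradient error.* Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$, and set
$$X_i=\mathbb E_{z_i'}\big[G(w_t(S^{(i)}))-J\nabla f(w_t(S^{(i)});z_i)\big].$$
Lemma 1 applies with $M=2L$ and $\gamma=2\beta\epsilon_t$. Moreover, $\frac1n\sum_iX_i$ is within $2\beta\epsilon_t$ of $G(w_t)-G_S(w_t)$. Therefore $\xi_t=G_S(w_t)+r_t-G(w_t)$ satisfies
$$\|\xi_t\|_p\le31p\beta\epsilon_t+4L\sqrt{p/n}+3L/n\le C\Xi,\qquad \Xi:=\frac{\beta L\zeta}{\bar\rho}.\tag{5}$$

*Step 3: distance to the saddle point.* Since $w^*=\Pi(w^*-\nu G(w^*))$ and $\sqrt{1-2\nu\mu+\nu^2\beta^2}\le1-\nu\mu(1-\frac1{2n})$,
$$\|w_{t+1}-w^*\|\le\Big(1-\nu\mu\big(1-\tfrac1{2n}\big)\Big)\|w_t-w^*\|+\nu\|\xi_t\|.$$
Let $t_0=T-T_0$. For $t_0\le t\le T$ we have $\nu t\ge\tau-5/\mu$. Unrolling the recursion and using (5),
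$$\|w_t-w^*\|_p\le C(L\zeta+\Xi)/\mu\le C\Xi/\mu.\tag{6}$$

*Step 4: averaging.* The direction in (2) equals $G(w_t)+\xi_t$ and has norm at most $4L$. For every $u\in\mathcal W$,
$$2\nu\langle G(w_t)+\xi_t,w_t-u\rangle\le\|w_t-u\|^2-\|w_{t+1}-u\|^2+16\nu^2L^2 .$$
Sum over $t_0\le t<T$ and divide by $2\nu T_0$, which is at least $8/\mu$. Then use
$$\frac\mu8\|w_{t_0}-u\|^2\le\frac\mu4\|w_{t_0}-w_t\|^2+\frac\mu4\|w_t-u\|^2,\qquad \|\xi_t\|\|w_t-u\|\le\frac{\|\xi_t\|^2}\mu+\frac\mu4\|w_t-u\|^2 .$$
The terms in $\|w_t-u\|^2$ cancel against the last term of (4). By convexity-concavity of $F$,
$$\triangle^s(\bar w)\le\frac1{T_0}\sum_{t=t_0}^{T-1}\Big(\frac\mu4\|w_{t_0}-w_t\|^2+\frac{\|\xi_t\|^2}{\mu}\Big)+8\nu L^2 .$$
By (5) and (6), the right side has $L_{p/2}$ norm at most $C\Xi^2/\mu$. By Markov's inequality, it exceeds $e^2$ times this bound with probability at most $e^{-p}\le\delta$. ∎

## B Proof of Theorem 2

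We attach to each possible sample a subspace that misses the population saddle point. We then build a loss whose empirical gradient preserves that subspace. Auxiliary symbols from Appendix A are reused with new meanings.

Let $\Lambda=C_1/\eta$, where $C_1$ is a sufficiently large absolute constant. The constants $C$ below do not depend on $C_1$ or on any dimension. Set
$$\lambda=\mu+\rho,\qquad b=\Lambda\lambda,\qquad\mu'=\Big(1+\frac1\Lambda\Big)\mu,\qquad\Gamma=\frac{\Lambda^3\lambda}{\mu},\qquad N=\lceil\Gamma n\rceil .$$
Define $\alpha,\gamma>0$ by
$$2b\sinh\alpha=\mu',\qquad 2b\sinh\gamma=(1-\eta/4)\lambda .$$
Since $\alpha\le\sinh\alpha\le1/\Lambda$ and $\gamma\ge(1-1/\Lambda)\sinh\gamma$, we have
$$\alpha/\gamma\le(1+\eta)\mu/\lambda.\tag{7}$$

### B.1 Two tools

For a function $h(x,y)$ with Lipschitz gradient, define the seminorms
$$[h]=\operatorname{ess\,sup}\|\nabla^2h\|,\qquad[h]_c=\operatorname{ess\,sup}\max\{\|\nabla^2_{xx}h\|,\|\nabla^2_{yy}h\|\}.$$
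Then $\nabla h$ is $[h]$-Lipschitz, and $h+\frac12[h]_c(\|x\|^2-\|y\|^2)$ is convex-concave. Bilinear functions have $[h]_c=0$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a subspace $V$ and $r>0$, let
$$\chi_{V,r}(w)=\varphi\big(2+\Gamma^{-1}\log(\operatorname{dist}(w,V)/r)\big).$$
This cutoff equals $1$ within distance $re^{-\Gamma}$ of $V$ and $0$ beyond distance $r$.

**Lemma 2.** *If $h$ and $\nabla h$ vanish on $V$, then $\|\nabla^2(\chi_{V,r}h)-\chi_{V,r}\nabla^2h\|\le C[h]/\Gamma$ almost everywhere.*

*Proof.* At distance $t$ from $V$ we have $|h|\le[h]t^2$ and $\|\nabla h\|\le[h]t$. Also $\|\nabla^i\chi_{V,r}\|\le C/(\Gamma t^i)$ for $i=1,2$. Apply the product rule. ∎

The next lemma is responsible for the exact exponent.

**Lemma 3.** *Let $M=\begin{pmatrix}0&E^\top\\E&0\end{pmatrix}$. There are symmetric matrices $K(q)$, smooth in $q\ne0$, such that $\psi(q,u)=\frac12\langle K(q)u,u\rangle$ has the following properties.*

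1. *The $xx$ and $yy$ blocks of $K(q)$ have norm at most $\|M\|$.*
2. *For $i=0,1,2$, the $i$-th derivative of $K$ has norm at most $C\|M\|\|q\|^{-i}$.*
3. *$\psi(q,q)=0$, $\;J\nabla_u\psi(q,q)=-Mq$ and $J\nabla_q\psi(q,q)=Mq$.*

*Proof.* Define
$$\tau=\frac{2\langle Eq_x,q_y\rangle}{\|q\|^2},\qquad A=\frac{(\|q_y\|^2-\|q_x\|^2)E+2Eq_xq_x^\top-2q_yq_y^\top E}{\|q\|^2},$$
$$\psi(q,u)=\langle Au_x,u_y\rangle-\frac\tau2(\|u_x\|^2-\|u_y\|^2).$$
Property 1 holds because $|\tau|\le\|E\|=\|M\|$. Property 2 follows from the quotient rule. Direct multiplication gives
$$Aq_x=Eq_x-\tau q_y,\qquad A^\top q_y=-E^\top q_y+\tau q_x .$$
Thus $\psi(q,q)=0$ and $\nabla_u\psi(q,q)=(-E^\top q_y,Eq_x)$. Differentiating the identity $\psi(q,q)=0$ gives the last formula. ∎

### B.2 The subspaces

Let $\theta_*=e^{-2\Lambda}/\Lambda$, and define the tilts
$$\theta_0=0,\qquad\theta_j=\theta_*\min\Big\{1,\frac{e^{\gamma(j-1)}}{\Lambda n}\Big\}\quad(j\ge1).$$
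Let $k$ be the least even integer with $\theta_k=\theta_*$, so that $k\le3+\gamma^{-1}\log(\Lambda n)$. Put $m=k+2\lceil1/\alpha\rceil$ and $\Theta=\operatorname{diag}(\theta_0,\dots,\theta_m)$.

The observations have the uniform distribution $\bar\pi$ on $\{1,\dots,N\}$. Let $\mathcal P\subset\mathbb R^N$ be the set of empirical distributions of $n$ observations, and write $z\in\pi$ when $\pi(z)>0$. Define the unit vectors
$$a_\pi=\frac{(1,\pi)}{\|(1,\pi)\|},\qquad\bar a=\frac{(1,\bar\pi)}{\|(1,\bar\pi)\|}.$$
Also choose unit vectors $c_\pi\in\mathbb R^{N'}$, $\pi\in\mathcal P$, with
$$|\langle c_\pi,c_{\pi'}\rangle|\le\varepsilon:=\frac{e^{-4\Lambda}}{2\Lambda}\qquad(\pi\ne\pi').$$
Since $|\mathcal P|\le4^N$, normalized random sign vectors and Hoeffding's inequality give such a family with $N'\le CN/\varepsilon^2$.

The parameter is $w=(W,U)\in\mathbb R^{(m+1)\times(N+1)}\times\mathbb R^{(m+1)\times N'}$, with the Frobenius norm. Rows are numbered $0,\dots,m$. The even rows form $x$ and the odd rows form $y$, and we split $\mathbb R^{m+1}$ in the same way. The total dimension is $d_0=\mathcal O(n\log n)$. For $\pi\in\mathcal P$, let
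$$V_\pi=\{(va_\pi^\top,\ \Theta vc_\pi^\top):v\in\mathbb R^{m+1}\}.$$
This subspace is a sum of one line in each row, so its orthogonal projection $P_\pi$ acts separately on $x$ and $y$. With $P_\pi^\perp=I-P_\pi$ and $\omega=1/(8n)$, define the cone
$$\mathcal C_\pi=\{w\ne0:\|P_\pi^\perp w\|\le\omega\|w\|\}.$$

For $-1\le j\le m+1$, let
$$s_j=\begin{cases}\cosh(\alpha(m+1-j)),&j\text{ even},\\ \sinh(\alpha(m+1-j)),&j\text{ odd}.\end{cases}$$
Then $s_{m+1}=0$ and
$$\mu's_j=b(s_{j-1}-s_{j+1})\qquad(0\le j\le m).\tag{8}$$
Put $s=(s_0,\dots,s_m)$ and $w^*=(s\bar a^\top/(2\|s\|),\,0)$. This point has norm $1/2$ and will be the population saddle point.

**Lemma 4.** *The cones $\mathcal C_\pi$ are pairwise disjoint, and none contains $w^*$. For every $\pi\in\mathcal P$,*
$$\|P_\pi^\perp x^*\|^2\ge\Delta^2:=\max\Big\{\frac1{64n},\frac{\theta_*^2}{32}e^{-2\alpha k}\Big\}\ge e^{-C\Lambda}n^{-\min\{1,(1+\eta)\vartheta\}}.$$

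*Proof.* By Lagrange's identity, the sine of the angle between $(1,\pi)$ and $(1,\pi')$ is at least $\|\pi-\pi'\|/2$ for any probability vectors. Distinct members of $\mathcal P$ are at least $\sqrt2/n$ apart. Looking only at the $W$ component, we obtain $\operatorname{dist}(w,V_{\pi'})\ge\|w\|/(2n)$ for $w\in V_\pi$.

If $w\in\mathcal C_\pi\cap\mathcal C_{\pi'}$, then $P_\pi w$ has norm at least $\frac78\|w\|$ and lies within $\|w\|/(4n)$ of $V_{\pi'}$. This contradicts the previous bound.

Next, $\|\pi-\bar\pi\|^2\ge\frac1n-\frac1N\ge\frac1{2n}$, so $1-\langle\bar a,a_\pi\rangle^2\ge\frac1{8n}$. Row $j$ of $P^\perp_\pi w^*$ has squared norm
$$\frac{s_j^2}{4\|s\|^2}\Big(1-\frac{\langle\bar a,a_\pi\rangle^2}{1+\theta_j^2}\Big)\ge\frac{s_j^2}{4\|s\|^2}\max\Big\{\frac1{8n},\frac{\theta_j^2}2\Big\}.\tag{9}$$
Summing over all rows shows that $w^*\notin\mathcal C_\pi$.

Multiplying (8) by $s_j$ and telescoping gives $\mu'\sum_{j=i}^ms_j^2=bs_{i-1}s_i$. For $j\le k$, the ratio of $s_j$ to $\frac12e^{\alpha(m+1-j)}$ lies in $[1-e^{-4},1+e^{-4}]$. Hence
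$$\frac{\sum_{j\ge k}s_j^2}{\|s\|^2}=\frac{s_{k-1}s_k}{s_{-1}s_0}\ge\frac12e^{-2\alpha k}.$$
Since $s_j\ge s_{j+1}\ge0$ for even $j$, the even indices carry at least half of both $\|s\|^2$ and $\sum_{j\ge k}s_j^2$. Summing (9) over even rows gives the bound $\Delta^2$. The last inequality follows from $e^{-2\alpha k}\ge e^{-6}(\Lambda n)^{-2\alpha/\gamma}$ and (7). ∎

### B.3 Approximate invariance

We define three tridiagonal matrices on $\mathbb R^{m+1}$ with zero diagonal. The matrix $M$ is symmetric, and $D$ and $B$ are skew-symmetric. Set $D_{j,j+1}=1$ for all $j$, and $M_{01}=B_{01}=0$. For $1\le j<m$, let $t_j=\theta_{j+1}/\theta_j\in[1,e^\gamma]$ and
$$M_{j,j+1}=\frac{b(t_j-t_j^{-1})}{2+\theta_j^2+\theta_{j+1}^2},\qquad B_{j,j+1}=\frac b{t_j}+(1+\theta_j^2)M_{j,j+1}.\tag{10}$$
Then $\|M\|\le2b\sinh\gamma=(1-\eta/4)\lambda$. The function
$$h_0(W,U)=\tfrac b2\langle JDW,W\rangle+\tfrac12\langle JBU,U\rangle$$
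is bilinear in $(x,y)$. It satisfies $[h_0]\le Cb$ and $J\nabla h_0=(bDW,BU)$.

The matrix $M$ couples only indices of opposite parity, so Lemma 3 applies to it. Put $\phi(t)=\varphi(\Lambda^{-1}\log t)$, $q_\pi=\Theta Wa_\pi$ and $u_\pi=Uc_\pi$, and define
$$H_\pi(w)=\phi\Big(\frac{\|U\|}{\|q_\pi\|}\Big)\,\phi\Big(\frac{\|U\|}{\|u_\pi\|}\Big)\,\psi(q_\pi,u_\pi).$$
We set $H_\pi=0$ when $q_\pi=0$ or $u_\pi=0$.

**Lemma 5.** *Let $H$ be any linear combination of the $H_\pi$ with coefficients in $[0,1]$. Then $H$ has a Lipschitz gradient, $H$ and $\nabla H$ vanish on $\{U=0\}$, and*
$$[H]\le C\lambda,\qquad[H]_c\le\|M\|+C\lambda/\Lambda .$$

*Proof.* Fix $w$ with $U\ne0$. Near such a point $H$ is smooth. Let $I$ be the set of $\pi$ for which both $\|q_\pi\|$ and $\|u_\pi\|$ are at least $e^{-2\Lambda}\|U\|$. All other terms vanish near $w$.

The Gram matrix of $(c_\pi)_{\pi\in I}$ has norm at most $1+|I|\varepsilon$. Hence $|I|e^{-4\Lambda}\le1+|I|\varepsilon$, which gives $|I|\varepsilon\le1/\Lambda$. Consequently, for every matrix $U'$,
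$$\sum_{\pi\in I}\|U'c_\pi\|^2\le(1+1/\Lambda)\|U'\|^2.\tag{11}$$

Let dots denote derivatives along a unit-speed line through $w$. For $\pi\in I$ put
$$\varsigma_\pi=\frac1{\|U\|}+\frac{\|\dot u_\pi\|}{\|u_\pi\|}.$$
The choice of $\theta_*$ gives $\|\dot q_\pi\|/\|q_\pi\|\le\theta_*e^{2\Lambda}/\|U\|\le\varsigma_\pi/\Lambda$. For $i=1,2$, the $i$-th derivatives of $\log\|U\|$, $\log\|u_\pi\|$ and $\log\|q_\pi\|$ are at most $C\varsigma_\pi^i$ in absolute value.

Write $H_\pi=\frac12\langle K_\pi u_\pi,u_\pi\rangle$, where $K_\pi$ is $K(q_\pi)$ times the two cutoffs. By the preceding bounds and Lemma 3, $\|\dot K_\pi\|\le C\lambda\varsigma_\pi/\Lambda$ and $\|\ddot K_\pi\|\le C\lambda\varsigma_\pi^2/\Lambda$. Therefore
$$\big|\ddot H_\pi-\langle K_\pi\dot u_\pi,\dot u_\pi\rangle\big|\le\frac{C\lambda}\Lambda\varsigma_\pi^2\|u_\pi\|^2\le\frac{C\lambda}\Lambda\Big(\frac{\|u_\pi\|^2}{\|U\|^2}+\|\dot u_\pi\|^2\Big).$$
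By (11), these errors sum to at most $C\lambda/\Lambda$. The absolute values of the main terms sum to at most $C\lambda$. If the line moves only $x$ or only $y$, they sum to at most $(1+1/\Lambda)\|M\|$. This proves the Hessian bounds on $\{U\ne0\}$.

The same estimates give $|H|\le C\lambda\|U\|^2$ and $\|\nabla H\|\le C\lambda\|U\|$. Thus $H$ is $C^1$ with zero gradient on $\{U=0\}$. A segment either lies in this subspace or meets it at most once, so $\nabla H$ is globally Lipschitz. ∎

Define $h_z=h_0+\sum_{\pi\ni z}H_\pi$.

**Lemma 6.** *For each $\pi$ there is a linear map $Z_\pi:V_\pi\to V_\pi^\perp$ with $\|Z_\pi\|\le\lambda\theta_*/n$ such that, for all $z\in\pi$ and $w\in V_\pi$,*
$$h_z(w)=h_0(w),\qquad P_\pi^\perp\nabla h_z(w)=Z_\pi w .$$

*Proof.* Let $w=(va_\pi^\top,\Theta vc_\pi^\top)$, so that $q_\pi=u_\pi=\Theta v$. Suppose first that $\Theta v\ne0$. Both cutoffs in $H_\pi$ equal $1$ near $w$. Every other $H_{\pi'}$ vanishes near $w$, because $\|u_{\pi'}\|\le\varepsilon\|U\|$. Lemma 3 gives $h_z(w)=h_0(w)$ and
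$$J\nabla h_z(w)=\big(v'a_\pi^\top,\ (B-M)\Theta vc_\pi^\top\big),\qquad v'=(bD+\Theta M\Theta)v .$$
If $\Theta v=0$, the same identities follow from Lemma 5.

The displayed vector differs from the element $(v'a_\pi^\top,\Theta v'c_\pi^\top)$ of $V_\pi$ by $(0,Yvc_\pi^\top)$, where
$$Y=(B-M)\Theta-\Theta(bD+\Theta M\Theta).$$
The only possibly nonzero entries of $Y$ are
$$Y_{j,j+1}=\theta_{j+1}\big(B_{j,j+1}-(1+\theta_j^2)M_{j,j+1}\big)-b\theta_j,$$
$$Y_{j+1,j}=b\theta_{j+1}-\theta_j\big(B_{j,j+1}+(1+\theta_{j+1}^2)M_{j,j+1}\big).$$
By (10), all of them vanish except $Y_{10}=b\theta_1=\lambda\theta_*/n$. The claim follows because $\|v\|\le\|w\|$ and $J$ commutes with $P_\pi$. ∎

### B.4 The loss

We first remove the remaining normal component of the gradient. Let
$$\sigma_\pi(w)=\varphi\Big(\frac{2\|P_\pi^\perp w\|}{\omega\|P_\pi w\|}\Big)\langle Z_\pi P_\pi w,P_\pi^\perp w\rangle,$$
with $\sigma_\pi=0$ if $P_\pi w=0$. This function is supported in $\mathcal C_\pi\cup\{0\}$. On $V_\pi$ it vanishes and has gradient $Z_\pi w$.

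In the variables $a=\omega P_\pi w$ and $r=P_\pi^\perp w$, it equals $\omega^{-1}\varphi(2\|r\|/\|a\|)\langle Z_\pi a,r\rangle$. On its support $\|r\|\le\|a\|$, and the $i$-th derivative of the cutoff is at most $C\|a\|^{-i}$. Since $w\mapsto(a,r)$ is 1-Lipschitz,
$$[\sigma_\pi]\le C\|Z_\pi\|/\omega\le C\lambda/\Lambda .$$
The cones are disjoint, so any sum of distinct $\sigma_\pi$ obeys the same bound.

Next, let $\chi_0=1-\chi_{\{0\},1/4}$ and $r_\circ=e^{-\Gamma}/4$, and define
$$g_z=\chi_0\cdot\Big(h_z-\sum_{\pi\ni z}\sigma_\pi\Big).$$
This function vanishes on the ball of radius $r_\circ$. If $z\in\pi$ and $w\in V_\pi$, then $g_z(w)=(\chi_0h_0)(w)$ and $\nabla g_z(w)\in V_\pi$. This follows from Lemma 6 and the fact that $\chi_0$ is radial.

Finally, we flatten $g_z$ in a thin tube around each subspace:
$$\tilde h_z=g_z+\sum_{\pi\ni z}\chi_{V_\pi,\omega r_\circ}\cdot(g_z\circ P_\pi-g_z).\tag{12}$$
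The summand for $\pi$ is supported in $\mathcal C_\pi'=\mathcal C_\pi\cap\{\|w\|\ge r_\circ\}$. These sets are closed and pairwise disjoint.

Let $W_0$ be row $0$ of $W$, and let $e_z$ be a standard basis vector of $\mathbb R^N$. The loss is
$$f(w;z)=\frac{\mu'}2(\|x\|^2-\|y\|^2)+\tilde h_z(w)-\ell\,\langle W_0,(1,e_z)\rangle,\qquad\ell=\frac{bs_{-1}}{2\|s\|\,\|(1,\bar\pi)\|}.\tag{13}$$

**Lemma 7.** *On unit balls, the loss (13) satisfies Assumptions 1–3 with $L=\beta=Cb$, and $w^*$ is its population saddle point. Let $r_*=\omega r_\circ e^{-\Gamma}$. For each $\pi\in\mathcal P$ there is a smooth function $\Phi_\pi$ such that, whenever $S$ has empirical distribution $\pi$,*
$$F_S(w)=\frac{\mu'}2(\|x\|^2-\|y\|^2)+\Phi_\pi(P_\pi w)\qquad\text{if }\|P_\pi^\perp w\|<r_*.\tag{14}$$

*Proof.* *Sample losses.* Note that $b/\Gamma=\mu/\Lambda^2$. Lemmas 2 and 5 give $[g_z]\le Cb$ and $[g_z]_c\le\|M\|+C\lambda/\Lambda$.

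For $z\in\pi$, the function $g_z\circ P_\pi-g_z$ vanishes on $V_\pi$ together with its gradient. Near any point at most one summand of (12) is nonzero. By Lemma 2, $\nabla^2\tilde h_z$ is therefore a convex combination of $\nabla^2g_z$ and some $\nabla^2(g_z\circ P_\pi)$, up to an error $Cb/\Gamma$. Composition with $P_\pi$ increases neither seminorm. Hence, for large $C_1$,
$$[\tilde h_z]\le Cb,\qquad[\tilde h_z]_c\le(1-\eta/4)\lambda+C\lambda/\Lambda\le\lambda .$$
Since $\mu'-\lambda\ge-\rho$, Assumption 3 holds.

By (8), $(\mu'I+bD)s=bs_{-1}e_0$, where $e_0$ is the basis vector of $\mathbb R^{m+1}$ with index $0$. Thus $\ell\le Cb$. Together with $\nabla\tilde h_z(0)=0$, this gives Assumption 1.

*Population curvature.* Write
$$\tilde h_z=\chi_0h_0+\chi_0\sum_{\pi\ni z}H_\pi+\Psi_z .$$
Here $[\Psi_z]\le Cb$, and $\Psi_z$ is supported in $\bigcup_{\pi\ni z}\mathcal C'_\pi$. For each fixed $\pi$ we have $\Pr(z\in\pi)\le n/N\le1/\Gamma$. We bound the three terms separately.

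- Since $h_0$ is bilinear, Lemma 2 gives $[\chi_0h_0]_c\le Cb/\Gamma$.
- The function $\mathbb E\sum_{\pi\ni z}H_\pi$ has coefficients at most $1/\Gamma$. By Lemmas 5 and 2, its product with $\chi_0$ has Hessian norm at most $C\lambda/\Gamma$.
- Each point lies in at most one $\mathcal C_\pi'$, so $[\mathbb E\Psi_z]\le Cb/\Gamma$.

Thus $[\mathbb E\tilde h_z]_c\le C\mu/\Lambda^2\le\mu'-\mu$, and Assumption 2 holds.

*Saddle point.* The point $w^*$ has $U=0$, has norm $1/2$, and lies in no cone. Hence $\nabla\tilde h_z(w^*)=\nabla h_0(w^*)$ for every $z$, and
$$J\nabla F(w^*)=\Big(\frac{(\mu'I+bD)s\,\bar a^\top}{2\|s\|}-\ell\,e_0(1,\bar\pi)^\top,\ 0\Big)=0 .$$

*Empirical objective.* Let $z\in\pi$ and $\|P^\perp_\pi w\|<r_*$. We claim that $\tilde h_z(w)=(\chi_0h_0)(P_\pi w)$. If $\|w\|\le r_\circ$, both sides vanish. Otherwise $w\in\mathcal C_\pi'$ and the corresponding cutoff in (12) equals $1$, which proves the claim.

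The linear terms in (13) average to $-\ell\langle W_0,(1,\pi)\rangle$. Since $\theta_0=0$, the gradient of this function lies in $V_\pi$, so it also depends only on $P_\pi w$. This proves (14). ∎

### B.5 Proof of Part (a)

Let $\pi$ be the empirical distribution of $S$. By (14), $\nabla F_S$ maps $V_\pi$ into $V_\pi$. This subspace is closed and is a product of an $x$-subspace and a $y$-subspace. By induction, it contains every iterate and the output of any span method. Lemma 4 gives $\|\hat x-x^*\|\ge\Delta$. For $C_0$ sufficiently large in terms of $C_1$, the problem is admissible and (3) holds. ∎

### B.6 Proof of Part (b)

Let $O=O_x\oplus O_y$, where $O_x$ and $O_y$ are independent uniformly random linear isometries from the $x$-space and the $y$-space into $\mathbb R^d$. Define $f^O$ on $\mathbb R^d\times\mathbb R^d$ by keeping the first term of (13) and evaluating the other two at $O^\top w$. The seminorm bounds in Lemma 7 are unchanged. Hence $f^O$ is admissible, and its population saddle point is $Ow^*$.

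Condition on $S$, on the randomness of the method, and on $OP_\pi$. Run the method on the surrogate objective
$$\hat F(w)=\frac{\mu'}2(\|x\|^2-\|y\|^2)+\Phi_\pi(P_\pi O^\top w).$$
The conditioning determines $\hat F$, so it also determines the $Q$ queries and the output.

Choose an orthonormal basis of $V_\pi^\perp$ that respects the split into $x$ and $y$. Conditionally, $O$ maps each basis vector to a uniform unit vector in a subspace of dimension at least $d-d_0$. Each of the $Q+1$ points therefore satisfies
$$\mathbb E\|P_\pi^\perp O^\top w\|^2\le\frac{d_0}{d-d_0}.$$
Take
$$d=d_0+\Big\lceil\frac{(Q+1)d_0}{\delta r_*^2}\Big\rceil=\mathcal O(Qn^3\log n/\delta).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ all these points satisfy $\|P_\pi^\perp O^\top w\|<r_*$.

On this event, (14) shows that the true and surrogate objectives agree near every query. By induction the two runs coincide. Since $r_*\le1/(32n)\le\Delta/2$,
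$$\|\hat x-O_xx^*\|\ge\|P_\pi^\perp(O_x^\top\hat x-x^*)\|\ge\Delta-r_*\ge\Delta/2 .$$
By Lemma 4, this gives (3) for sufficiently large $C_0$. The probability includes the choice of $O$, so by Fubini's theorem some fixed $O$ has the same guarantee. ∎
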